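# Online Task Assignment with Stateful Machines: A Logarithmic Prophet Inequality for Monotone Markov Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online task assignment under known, independent arrival distributions when every machine is a Markov decision process. The only structural assumption is monotonicity: a better state can do whatever a worse state can, and taking a task never leaves a machine better off than resting. For machines with at most $S$ states and horizon $T$, we give a polynomial-time algorithm with competitive ratio $1/(\log_2 S+2\log_2(T+1)+8)$. The benchmark knows all arrivals but not the machines' future random transitions. The ratio does not depend on the rewards or on the numbers of machines, task types and processing levels. For $2\le T\le S\le 2^T$, we show that the optimal ratio is
$$\Theta\!\left(\frac{\log(2+\log S/\log T)}{\log S}\right).$$
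Without monotonicity, three states can force a ratio of $O(1/T)$.

## 1 Introduction

This paper concerns online task assignment to machines that are affected by the work they have done. Tasks arrive over $T$ slots, independently and from known distributions (the KAD model). Each task must be discarded, or given a machine and a processing level, on arrival.

Wu, Bao and Ge [1] study this problem when a machine is described by its occupation time and its rejection budget. Their ratios do not depend on the processing levels, a property they call insensitivity. Their analysis is built around those two features, but a level can have many other lasting effects.

**1. Edge computing.** A larger model drains more of a battery, which recharges at random.

**2. Ride-sharing with advance booking.** A driver does not return to a fixed dock. The destination and route of one ride determine which rides can follow.

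**3. Service platforms.** Accepting a job starts a shift of limited length, and rejection penalties are forgiven over time.

We ask how much foresight is worth in all such systems at once, and what its worth depends on. Our problem has the following features.

**A. Known arrivals:** the distributions are independent across slots and otherwise arbitrary.

**B. Stateful machines:** each machine has at most $S$ observable states. Its rewards and random transitions may depend on the state, the task, the level and the time.

**C. Monotonicity:** states are partially ordered, better states can imitate worse ones, and resting leads to a stochastically better state than working does.

Logarithms are to base 2, and $\ln$ is the natural logarithm. Our main contributions are as follows.

- For one monotone machine, knowing all arrivals multiplies the optimal expected reward by at most $\log S+2\log(T+1)+5$ (Theorem 1).
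- For any number of monotone machines, a polynomial-time algorithm is $1/(\log S+2\log(T+1)+8)$-competitive (Theorem 2).
- With one parameter tuned, this algorithm is optimal up to a constant factor whenever $2\le T\le S\le 2^T$ (Theorem 3). For $T\le S\le T^{O(1)}$, the optimal ratio is $\Theta(1/\log T)$.

Thus foresight is worth at most the machine's memory in bits, plus $O(\log T)$. Processing levels enter the bound only through what the machine remembers about them. They can matter in this way: we construct a monotone machine with $L$ levels on which no ratio above $7/(1+\log L)$ is possible. Our bound is for the whole class, and it does not improve the constants known for special cases such as [1].

The main difficulty is that the offline optimum can exploit many reward scales simultaneously. Treating the scales separately loses a second logarithm. Moreover, rare transitions can make rewards of very different sizes relevant. We instead let resting copies of the machine, each holding a martingale account, pay for the offline rewards. A copy is unable to pay in only $\ln(T+1)$ slots on average. A move-to-front rule then shows that $O(\log(ST))$ accounts at a time suffice for all scales together.

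## 2 Related Work

The first related category is *online matching with reusable resources*. Dickerson et al. [2] obtain $1/2-\epsilon$ under KAD. Sumita et al. [3] obtain $1/2$, and $\Delta/(3\Delta-1)$ when each machine may reject $\Delta$ times. Wu et al. [1] state the same ratios with processing levels. We borrow their terms "baseline value", "activation value" and "reference system", but use none of their results.

The second category is *prophet inequalities for downward-closed constraints*, which correspond to one deterministic monotone machine. For $n$ elements, Rubinstein [4] bounds the gap between the prophet and the online optimum by $O(\log^2 n)$. Zhang [5] improves this to $O(\log^2 n/\log\log n)$. Rubinstein and Singla [6] prove a lower bound of $\Omega((\log n/\log\log n)^2)$, improving on the example of Babaioff et al. [7]. Zhang and Zhang [8] obtain $O(\log k/\log\log k)$ for families with $k$ maximal sets. Our theorem gives $O(\log n)$ for every family with a polynomial-size branching program in the arrival order, even with exponentially many maximal sets (Corollary 1). It also allows random transitions and state-dependent rewards.

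The third category is *lookahead in general decision processes*, where the gaps are polynomial. Cristi and Oren [9] obtain ratio $1/(2k)$, tight up to a constant, for paths in an acyclic graph covered by $k$ paths. Merlis et al. [10] compare agents with and without reward lookahead. They find a worst-case gap roughly equal to the product of the horizon and the numbers of states and actions.

Several of our tools have precedents. The linear program is a scaled version of the standard relaxation of weakly coupled dynamic programs [11]. Virtual copies guide real systems in restless bandits [12]. The accounts are multiplicative martingales, as in dual bounds for optimal stopping [13]. Exponential moments are used for prophet inequalities in [5]. Our hard instance follows the principle of [6] that small rewards should force early commitments about large ones.

## 3 Model

Let $U$ be the set of machines, $V$ the set of task types, and $[L]$ the set of levels. In slot $t\in[T]$, the type $v_t$ equals $v$ with probability $p_{v,t}$, independently across slots. A dummy type represents an empty slot. Each task goes to at most one machine.

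Machine $u$ has at most $S$ states, an initial state $x_u^0$, and a partial order $\succeq$ on its states. In slot $t$ and state $x$, it either rests (action $0$) or takes the arriving task with an admissible action $a=(v_t,l)\in A_{u,t}(x)$. It earns $r_{u,t}(x,a)\ge0$, where $r_{u,t}(x,0)=0$. Its next state is then drawn from $P_{u,t}(x,a)$, using fresh randomness, and is observed. All data are given explicitly.

For two distributions, write $P\succeq P'$ if they can be coupled so that the first state is always $\succeq$ the second. This relation is transitive, and it orders the expectations of nondecreasing functions.

**Definition.** A machine is *monotone* if the following hold for all $t$ and all $x\succeq y$.

- **(M1)** $A_t(y)\subseteq A_t(x)$, and $r_t(x,a)\ge r_t(y,a)$ for $a\in A_t(y)$.
- **(M2)** $P_t(x,a)\succeq P_t(y,a)$ for $a\in A_t(y)\cup\{0\}$.
- **(M3)** $P_t(x,0)\succeq P_t(x,a)$ for $a\in A_t(x)$.

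Together, (M2) and (M3) give
$$P_t(x,0)\succeq P_t(y,a)\qquad\text{for } x\succeq y,\ a\in A_t(y)\cup\{0\}.\tag{1}$$

### 3.1 Solution Overview

Fix a parameter $\beta\ge2$ and put
$$\rho=4+\left\lceil\log_\beta\!\big(S(T+1)^\beta\big)\right\rceil .\tag{2}$$
Since $2^\beta>\beta$, we have $\rho\ge6$. A linear program (LP) chooses an online policy for each machine, so that together they request at most a $1/\rho$ fraction of each task type. The algorithm runs these policies on independent virtual machines and resolves their rare conflicts.

### 3.2 Offline Optimal Value and Competitive Ratio

We use the benchmark of [1, 3]. An offline policy knows $I=(v_1,\dots,v_T)$ in advance, but sees transitions only as they occur. Let $\mathrm{OPT}(I)$ be the largest expected reward of such a policy. An online algorithm is $\alpha$-competitive if its expected reward is at least $\alpha\,\mathbb E[\mathrm{OPT}(I)]$.

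### 3.3 Linear Programming

For $a\in A_{u,t}(x)\cup\{0\}$, the variable $z_{u,t}(x,a)\ge0$ is the probability that virtual machine $u$ is in state $x$ and takes action $a$ in slot $t$. It is zero for other $a$. Write $\mu_{u,t}(x)=\sum_a z_{u,t}(x,a)$. The LP maximizes $\sum_{u,t,x,a}r_{u,t}(x,a)z_{u,t}(x,a)$ subject to
$$\mu_{u,1}(x)=\mathbf 1\{x=x_u^0\},\qquad \mu_{u,t+1}=\sum_{x,a}z_{u,t}(x,a)P_{u,t}(x,a)\quad(t<T),\tag{3}$$
$$\sum_l z_{u,t}(x,(v,l))\le p_{v,t}\,\mu_{u,t}(x)\qquad(\forall u,t,x,v),\tag{4}$$
$$\sum_{u,x,l}z_{u,t}(x,(v,l))\le p_{v,t}/\rho\qquad(\forall t,v).\tag{5}$$
Let $z$ be an optimal solution and $\mathrm{LP}$ its value.

### 3.4 Virtual State Assignment (VSA) Algorithm

**Design Overview.** Order the machines arbitrarily. Each machine has a virtual state $x_u$, initially $x_u^0$. In slot $t$, define
$$\alpha_u(a)=\frac{z_{u,t}(x_u,a)}{\mu_{u,t}(x_u)},\qquad \phi_u(v)=\frac{\sum_l\alpha_u((v,l))}{p_{v,t}}.$$
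Only states with $\mu_{u,t}(x_u)>0$ will occur, and we set $\phi_u(v)=0$ if $p_{v,t}=0$. By (4), $\phi_u(v)\le1$. For $a=(v,l)$, let
$$b(u,a)=\alpha_u(a)\prod_{u'<u}\alpha_{u'}(0),\qquad c(u,a)=b(u,a)\prod_{u'<u}(1-\phi_{u'}(v)).$$
Also let $b(\varnothing)=\prod_u\alpha_u(0)$ and $c(\varnothing)=0$. Thus $b$ is the distribution of the first non-resting machine and its action, when actions are drawn independently from the $\alpha_u$.

**Algorithm 1 (VSA).** In each slot $t$:

1. When $v$ arrives, choose $(u,l)$ with probability $c(u,(v,l))/p_{v,t}$. With the remaining probability, choose nothing.
2. If $(u,l)$ is chosen, assign the task to $u$ at level $l$ and set $J=(u,(v,l))$. Otherwise, discard the task and draw $J$ with probability proportional to $b(J)-c(J)$. This draw ranges over all task types and $\varnothing$.
3. If $J=\varnothing$, all virtual machines rest. If $J=(u,a)$, those before $u$ rest, $u$ takes $a$, and each later $u'$ independently draws an action from $\alpha_{u'}$.
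4. For each machine, take a coupling of its real and virtual transitions in which the real state dominates. Observe the new real state. Draw the new virtual state from this coupling, conditioned on that observation.

## 4 Competitive Ratio Analysis

We first establish properties of the value functions (Lemma 1) and of a reference system (Lemma 2). Lemma 3 charges the offline reward to reference systems, which gives the single-machine bound (Theorem 1). Lemmas 4 and 5 then give the bound for many machines (Theorem 2). All proofs are in the Appendix.

### 4.1 Reference System

In Sections 4.1 and 4.2, we fix one monotone machine and drop the index $u$. Its rewards for tasks may be negative. Let $\mathrm{ON}$ and $\mathrm{OFF}$ be its optimal online and offline expected rewards.

To avoid division by zero, add a terminal reward $\epsilon>0$. Write $P_t^af(x)$ for the mean of $f$ under $P_t(x,a)$. Starting from $R_{T+1}\equiv\epsilon$, define the resting, activation and baseline values by
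$$B_t(x)=P_t^0R_{t+1}(x),$$
$$Q_t(x,v)=\max\Big\{B_t(x),\ \max_{a=(v,l)\in A_t(x)}\big[r_t(x,a)+P_t^aR_{t+1}(x)\big]\Big\},$$
$$R_t(x)=\sum_vp_{v,t}Q_t(x,v).$$
This is the online dynamic program, so $R:=R_1(x^0)=\mathrm{ON}+\epsilon$.

**Lemma 1 (Monotone Values).** *The functions $R_t$ and $Q_t(\cdot,v)$ are nondecreasing. For every $v$ and every $a\in A_t(x)\cup\{0\}$,*
$$\epsilon\le P_t^aR_{t+1}(x)\le B_t(x)\le\min\{Q_t(x,v),R_t(x)\}.$$
*The states $X_t$ of any offline policy satisfy $\mathbb E[R_t(X_t)\mid I]\le R$.*

The *reference system started at $(s,x)$ with markup $\eta\ge0$* is a copy $Y$ of the machine that has $Y_s=x$ and always rests. It holds an account
$$W_s=(1+\eta)R_s(x),\qquad W_{t+1}=W_t\,\frac{R_{t+1}(Y_{t+1})}{B_t(Y_t)}.\tag{6}$$
The account is a positive martingale. Define the *shortfall* in slot $t$, and the number of earlier shortfalls, by
$$e_t=\big(Q_t(Y_t,v_t)-W_t\big)^+,\qquad N_t=\#\{i:s\le i<t,\ e_i>0\}.$$

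**Lemma 2 (Shortfalls Are Rare).** *For fixed $(s,x)$, we have $\mathbb E\sum_{t=s}^Te_t\le R_s(x)$. If $\eta=1/T$, then also*
$$\mathbb E\sum_{t=s}^T\beta^{N_t}e_t\le(T+1)^{\beta-1}R_s(x).$$

### 4.2 Single Machine Case

For each $I$, fix an optimal deterministic offline policy, with states $X_t$ and actions $a_t$. For each $s\in[T+1]$, start a reference system $Y^s$ at $(s,X_s)$. Use markup $0$ for $s=1$ and markup $1/T$ for $s\ge2$. A superscript $s$ marks the quantities of system $s$.

By (1), we can couple the systems so that $Y_t^s\succeq X_t$ for all $t\ge s$. In each slot, first draw $X_{t+1}$. Then draw each $Y^s_{t+1}$, conditioned on $X_{t+1}$, from a dominating coupling of $P_t(Y^s_t,0)$ and $P_t(X_t,a_t)$.

Let $\mathcal F_t$ be generated by the whole of $I$ and all states up to time $t$. Given $\mathcal F_t$, the state $Y^s_{t+1}$ has law $P_t(Y_t^s,0)$. Hence each $W^s$ is an $\mathcal F_t$-martingale. Also, given $\mathcal F_s$, the path $Y^s$ has the law of a resting machine started at $(s,X_s)$.

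**Lemma 3 (Reference Systems Bound the Offline Reward).** *For every integer $H\ge1$,*
$$\mathrm{OFF}\le(H+2)R+\beta^{1-H}\sum_{s=2}^T\mathbb E\sum_{t=s}^T\beta^{N_t^s}e_t^s.$$

Lemma 2 does not apply directly to the last term, because $X_s$ depends on future arrivals. Handling this dependence is the only place where the analysis uses the number of states.

**Theorem 1 (Prophet Inequality for a Monotone Machine).** *Every monotone machine with at most $S$ states and horizon $T$ satisfies $\mathrm{OFF}\le\rho\cdot\mathrm{ON}$. In particular,*
$$\mathrm{OFF}\le\big(\log S+2\log(T+1)+5\big)\,\mathrm{ON}.$$

### 4.3 Multiple Machine Case

We now assume that every machine is monotone and has at most $S$ states.

**Lemma 4 (LP Lower Bound).** $\mathrm{LP}\ge\mathbb E[\mathrm{OPT}(I)]/\rho$.

**Lemma 5 (Rounding).** *VSA is well defined, and its expected reward is at least $(1-2/\rho)\,\mathrm{LP}$.*

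**Theorem 2 (Competitive Ratio).** *For any number of monotone machines with at most $S$ states each, VSA runs in polynomial time and is $1/(\rho+3)$-competitive. With $\beta=2$, its ratio is at least*
$$\frac1{\log S+2\log(T+1)+8}.$$

**Theorem 3 (Optimality).** *Let $2\le T\le S\le2^T$ and $w=\log(2+\log S/\log T)$. The optimal competitive ratio for monotone machines with at most $S$ states and horizon $T$ is $\Theta(w/\log S)$. The upper bound holds for one deterministic machine and for algorithms with unlimited running time.*

## 5 Applications

**Reusable machines with budgets.** For the model of [1], with the delay drawn and observed on acceptance, take the state to be the remaining occupation time and the remaining budget. Less occupation and more budget are better. Coupling the acceptance decisions and delays verifies (M1)–(M3). The same coupling works if the budget refills at random up to a cap, independently of the state and action. It also works for a battery that is recharged in this way and drained according to the level.

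**Drivers who relocate.** Let travel times $d$ satisfy the triangle inequality. Suppose each ride is booked a fixed time ahead, at least as long as the largest travel time. The state is the place and time $(i,\tau)$ of the driver's last booked drop-off. Put $(i,\tau)\succeq(j,\tau')$ if $\tau+d(i,j)\le\tau'$.

A ride is admissible if the state dominates its pickup. The level selects a route, and the state moves to the resulting drop-off. Resting leaves the state unchanged. This machine is monotone. With $n$ locations and $O(T)$ possible times, VSA is therefore $\Omega(1/\log(nT))$-competitive for any fleet.

**Constraints checkable in small space.** An ordered nondeterministic branching program is a directed graph with layers $0,\dots,n$, a source in layer $0$, and a sink in layer $n$. Edges join consecutive layers and are labeled $0$ or $1$. Each source–sink path spells a subset of $[n]$. Call a set feasible if it is contained in such a subset.

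**Corollary 1.** *Suppose elements $1,\dots,n$ arrive in this order, with independent nonnegative values drawn from explicitly given finite distributions. If feasibility is given by such a program with $M$ nodes, there is a polynomial-time $1/(3\log M+8)$-competitive algorithm.*

## 6 Conclusion

For monotone machines, the value of knowing all arrivals is at most logarithmic in the number of states and the horizon. VSA attains the optimal order for $T\le S\le2^T$. For $3\le S\le T^{o(1)}$, our bounds leave a gap of at most $O(\log\log T)$, which remains open.

## Appendix A: Hardness Analysis

**Lemma 6 (Levels with Memory).** *Let $K\ge1$ and $k\ge0$ be integers. There is an instance with one deterministic monotone machine, horizon $K2^k$, $L=(2K)^{K(k+1)}$ levels and at most $2L$ states, on which every online algorithm has ratio at most $7/(K(k+2))$.*

For $K=1$, this bound equals $7/(1+\log L)$.

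*Proof.* **1) Construction.** Put $q=2K$. There are rounds $1,\dots,2^k$, each with $K$ slots. For $0\le j\le k$, partition the rounds into consecutive *$j$-blocks* of $2^j$ rounds. Let $\nu(n)$ be the largest $j$ with $2^j\mid n$. Round $n$ ends its $j$-block exactly when $j\le\nu(n)$.

A level is a tuple $l=(l_0,\dots,l_k)$ of words in $[q]^K$. The machine has registers $0,\dots,k$, initially unlocked. Working at level $l$ locks every register $j$ to $l_j$. Register $j$ is unlocked at the end of each $j$-block.

The task in slot $i$ of round $n$ has reward $2^{\nu(n)}$. It carries independent uniform symbols $\xi_0,\dots,\xi_{\nu(n)}\in[q]$. A level is admissible if it agrees with all locked registers and has $l_j(i)=\xi_j$ for all $j\le\nu(n)$.

The state is the partial assignment given by the locked registers. These always form a suffix of $0,\dots,k$, so there are at most $2L$ states. Put $x\succeq y$ if $x$ is a restriction of $y$. Fewer locks admit more levels, unlocking preserves the order, and working only extends the assignment. So the machine is monotone.

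**2) Offline reward.** Within a $j$-block, only the $K$ tasks of its last round carry a symbol for register $j$. They prescribe different coordinates. An offline policy uses the prescribed word throughout the block, and thereby serves every task. It earns
$$K\sum_{n=1}^{2^k}2^{\nu(n)}=K(k+2)2^{k-1}.$$

**3) Online reward.** Consider a slot of round $n$. Let $m$ be the round of the latest earlier assignment, with $m=0$ if there is none. Let $j$ be the smallest locked register, with $j=k+1$ if there is none. For $m\ge1$, this is the smallest $j$ for which $m$ and $n$ share a $j$-block.

If $j>\nu(n)$, then $m\le n-2^{\nu(n)}$. An assignment in this slot therefore earns at most $n-m$. By telescoping, all such assignments earn at most $2^k$ in total.

If $j\le\nu(n)$, call the slot *constrained*. Given the past, an admissible level exists with probability $q^{-(\nu(n)-j+1)}$. Since $q\ge2$, the conditional expected reward is at most $2^j/q$. We bound the sum of $2^j$ over constrained slots on every sample path.

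Slots with $j=0$ contribute at most $K2^k$. If $j\ge1$, then $n$ ends the $j$-block containing $m$, and $m$ lies in the first half of that block. So $(m,j)$ determines $n$, and $n-m\ge2^{j-1}$. Let $m'$ be the first round after $m$ with an assignment, or $2^k$ if there is none. Then $n\le m'$. The slots with this $m$ and $j\ge1$ thus contribute at most
$$K\sum_{j\ge1:\ 2^{j-1}\le m'-m}2^j\le4K(m'-m).$$
Summing over $m$ gives at most $4K2^k$.

The expected online reward is therefore at most $2^k+5K2^k/q=7\cdot2^{k-1}$. ∎

**The horizon term is needed.** The example of [7] takes only three states. There are $K^K$ consecutive groups of $K$ slots. Each slot holds a unit-reward task with probability $1/K$. The states are fresh $\succ$ working $\succ$ retired, and a retired machine takes no tasks. An assignment makes the machine working, and a working machine retires at the end of the group.

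This machine is monotone. The online reward is at most $2$. With probability at least $1-1/e$, some group contains $K$ tasks. Since $T=K^{K+1}$, the ratio is $O(\log\log T/\log T)$.

**Monotonicity is needed.** Take $T=2n$ and states ready (initial), armed and retired. Each odd slot holds a zero-reward task, which only a ready machine can take and which arms it. Each even slot holds, with probability $1/n$, a unit-reward task that only an armed machine can take. An armed machine retires after that slot in any case, and a resting ready machine stays ready.

The online reward is at most $1/n$, while the offline reward is at least $1-1/e$. With equality as the order, only (M3) fails.

## Appendix B: Complexity Analysis

The LP has $O(|U||V|LST)$ variables and constraints. Each coupling in Step 4 is the solution of a transportation problem between two sets of at most $S$ states. The remaining steps compute and sample explicit distributions of polynomial size. As usual, we count such sampling as a polynomial-time operation.

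## Appendix C: Proofs of Lemmas and Theorems

### C.1 Proof of Lemma 1

We use backward induction. Suppose $R_{t+1}\ge\epsilon$ is nondecreasing. By (M1) and (M2), every option in the maximum defining $Q_t(y,v)$ is available at $x\succeq y$, with at least the same value. So $Q_t(\cdot,v)$ and $R_t$ are nondecreasing. Condition (M3) gives $P_t^aR_{t+1}\le B_t$, and the other displayed inequalities follow from the definitions.

For an offline policy, the conditional mean of $R_{t+1}(X_{t+1})$ given $I$, the past and $a_t$ is $P_t^{a_t}R_{t+1}(X_t)\le R_t(X_t)$. Iterating proves the last claim. ∎

### C.2 Proof of Lemma 2

**1) Total shortfall.** Put
$$\sigma_t=R_t(Y_t)-B_t(Y_t)\ge0,\qquad h_t=1-\frac{R_t(Y_t)}{W_t}.$$
By (6),
$$h_{t+1}=1-\frac{B_t(Y_t)}{W_t}=h_t+\frac{\sigma_t}{W_t}.\tag{7}$$
Thus $h_t$ is nondecreasing, starts at $\eta/(1+\eta)$, and stays below $1$. In particular, $W_t\ge R_t(Y_t)\ge B_t(Y_t)$.

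Condition on the whole path $Y$. It determines $W$ and is independent of $I$. The $e_t$ are then independent, since each depends only on $v_t$. The variable $Q_t(Y_t,v_t)-B_t(Y_t)$ is nonnegative, has mean $\sigma_t$, and is at least $e_t$. So $\mathbb E[e_t\mid Y]\le\sigma_t$.

Since $\mathbb E B_t(Y_t)=\mathbb E R_{t+1}(Y_{t+1})$, telescoping gives
$$\mathbb E\sum_{t=s}^T\sigma_t=R_s(x)-\epsilon.\tag{8}$$
This proves the first claim.

**2) Number of shortfalls.** Let $\eta=1/T$, so that $h_s=1/(T+1)$. Markov's inequality and (7) give
$$\pi_t:=\Pr[e_t>0\mid Y]\le\frac{\sigma_t}{W_t-B_t(Y_t)}=\frac{h_{t+1}-h_t}{h_{t+1}}\le\ln\frac{h_{t+1}}{h_t}.$$
Hence $\sum_t\pi_t\le\ln(T+1)$ for every path $Y$. By conditional independence,
$$\mathbb E[\beta^{N_t}e_t\mid Y]\le\sigma_t\prod_{i=s}^{t-1}\big(1+(\beta-1)\pi_i\big)\le(T+1)^{\beta-1}\sigma_t.$$
Sum over $t$ and apply (8). ∎

### C.3 Proof of Lemma 3

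**1) The list.** We maintain an ordered list of $H$ entries, each naming a reference system. Initially, all entries name system $1$. In slot $t$, remove the first entry $s$ with $e_t^s=0$. If there is none, remove the last entry. Call the removed entry $j_t$; it is $\mathcal F_t$-measurable. Then insert $t+1$ at the front.

Entries behind the removed one keep their positions. Entries ahead of it move back one place, and each of them has a positive shortfall in slot $t$. An entry $s\ge2$ is in position $1$ at the start of slot $s$. So if it is in position $i$ at the start of slot $t$, then $N_t^s\ge i-1$.

If $e_t^{j_t}>0$, the removed entry was in position $H$. In that case, either $j_t=1$ or $N_t^{j_t}\ge H-1$. Therefore
$$e_t^{j_t}\le e_t^1+\beta^{1-H}\sum_{s=2}^t\beta^{N_t^s}e_t^s.\tag{9}$$

**2) One slot.** Write $r_t=r_t(X_t,a_t)$ and $C_t=P_t^{a_t}R_{t+1}(X_t)$. Since $Y_t^{j_t}\succeq X_t$, Lemma 1 gives
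$$r_t+C_t\le Q_t(X_t,v_t)\le Q_t(Y_t^{j_t},v_t)\le W_t^{j_t}+e_t^{j_t}.\tag{10}$$
So, up to the shortfall and the markup, the removed account pays both for the offline reward and for opening the next account.

Let $\Psi_t$ be the sum of $W_t^s$ over the list at the start of slot $t$, counted with multiplicity. The remaining accounts are martingales, and the new account has conditional mean $(1+1/T)C_t$. Hence
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]=\Psi_t-W_t^{j_t}+(1+1/T)C_t\le\Psi_t-r_t+e_t^{j_t}+\frac{R_t(X_t)}T,$$
where we used (10) and $C_t\le R_t(X_t)$.

**3) Summation.** We have $\Psi_1=HR$, $\Psi_{T+1}\ge0$ and $\mathbb E R_t(X_t)\le R$. Summing over $t$ gives
$$\mathrm{OFF}\le(H+1)R+\mathbb E\sum_te_t^{j_t}.$$
System $1$ starts at the fixed point $(1,x^0)$, so Lemma 2 gives $\mathbb E\sum_te_t^1\le R$. Substituting (9) completes the proof. ∎

### C.4 Proof of Theorem 1

For a reference system started at a fixed $(s,x)$ with markup $1/T$, define
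$$G_{s,x}(I)=\frac1{R_s(x)}\,\mathbb E\Big[\sum_{t=s}^T\beta^{N_t}e_t\ \Big|\ I\Big]\ge0.$$
By Lemma 2, $\mathbb E G_{s,x}(I)\le(T+1)^{\beta-1}$.

Let $s\ge2$. Given $\mathcal F_s$, the path $Y^s$ is that of a resting machine started at $(s,X_s)$. Hence
$$\mathbb E\Big[\sum_{t=s}^T\beta^{N^s_t}e^s_t\ \Big|\ \mathcal F_s\Big]=R_s(X_s)\,G_{s,X_s}(I)\le R_s(X_s)\sum_xG_{s,x}(I).$$
The last sum depends only on $I$, and $\mathbb E[R_s(X_s)\mid I]\le R$ by Lemma 1. So the expectation of the right side is at most $RS(T+1)^{\beta-1}$. Lemma 3 now yields
$$\mathrm{OFF}\le\big(H+2+\beta^{1-H}S(T+1)^\beta\big)R.$$
Take $H=\rho-3$. By (2), $\beta^{H-1}\ge S(T+1)^\beta$, so $\mathrm{OFF}\le\rho(\mathrm{ON}+\epsilon)$. Let $\epsilon\to0$. Taking $\beta=2$ gives the explicit bound. ∎

### C.5 Proof of Lemma 4

The LP is bounded, and always resting is feasible. By LP duality, there are multipliers $\lambda_{v,t}\ge0$ for (5) such that
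$$\mathrm{LP}=\frac1\rho\sum_{v,t}p_{v,t}\lambda_{v,t}+\sum_uD_u.$$
Here $D_u$ is the maximum of machine $u$'s objective subject to (3) and (4), with net rewards $r_{u,t}(x,(v,l))-\lambda_{v,t}$.

The machine is still monotone under these net rewards. Let $\mathrm{ON}_u$ and $\mathrm{OFF}_u$ be its values when it faces all arrivals alone. The state–action probabilities of any online policy satisfy (3). They also satisfy (4), because the current state is independent of $v_t$. By Theorem 1,
$$D_u\ge\mathrm{ON}_u\ge\mathrm{OFF}_u/\rho.$$

An offline policy for the whole system assigns each task at most once. It also induces a randomized offline policy for each machine, obtained by simulating the other machines. Splitting each reward into $\lambda_{v,t}$ and the net reward gives
$$\mathbb E[\mathrm{OPT}(I)]\le\sum_{v,t}p_{v,t}\lambda_{v,t}+\sum_u\mathrm{OFF}_u\le\rho\cdot\mathrm{LP}.\qquad∎$$

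### C.6 Proof of Lemma 5

**1) Invariants.** We show by induction that two properties hold at the start of each slot $t$. First, each real state dominates its virtual state. Second, the virtual states are independent, with laws $\mu_{u,t}$. Both hold for $t=1$.

The probabilities in Step 1 sum to at most
$$\sum_u\phi_u(v)\prod_{u'<u}(1-\phi_{u'}(v))\le1.$$
A chosen action is admissible for the real machine by (M1). An assigned machine takes the same action as its virtual copy, and every other real machine rests. The couplings in Step 4 therefore exist, by (M2) and (1). So domination is preserved.

Now condition on the history before $v_t$ arrives. Step 1 makes the assignment $(u,a)$ with probability $c(u,a)$. It makes no assignment with probability $1-\sum_Jc(J)=\sum_J(b(J)-c(J))$. Hence $J$ has law $b$.

After Step 3, the virtual actions are thus independent with laws $\alpha_u$. Given these actions, the arrival and the assignment, the virtual transitions are independent with laws $P_{u,t}(x_u,a_u)$, where $a_u$ is the virtual action of $u$. So the virtual machines evolve as independent Markov chains. By (3), their next states have laws $\mu_{u,t+1}$.

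**2) Reward.** Fix $t$, $u$ and $a=(v,l)$. By (M1) and independence, the expected reward from this assignment is at least
$$\sum_xz_{u,t}(x,a)\,r_{u,t}(x,a)\cdot\mathbb E\prod_{u'<u}\alpha_{u'}(0)\big(1-\phi_{u'}(v)\big).$$
The product is at least $1-\sum_{u'}(1-\alpha_{u'}(0))-\sum_{u'}\phi_{u'}(v)$. By (5), each of these two sums has expectation at most $1/\rho$. Summing over $t$, $u$ and $a$ proves the lemma. ∎

### C.7 Proof of Theorem 2

Lemmas 4 and 5 give the ratio $(\rho-2)/\rho^2$. This is at least $1/(\rho+3)$ because $\rho\ge6$. For $\beta=2$, we have $\rho\le\log S+2\log(T+1)+5$. The running time is covered in Appendix B. ∎

### C.8 Proof of Theorem 3

**1) Algorithm.** Take $\beta=2+\log S/\log T$, so that $\log\beta=w$. Since $\log(T+1)\le2\log T$ and $T\le S$,
$$\rho\le5+\frac{3\log S+4\log T}{w}=O\!\left(\frac{\log S}{w}\right).$$
Theorem 2 gives the ratio $\Omega(w/\log S)$.

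**2) Hardness.** We may assume that $T$ exceeds an absolute constant, since this excludes only finitely many pairs $(S,T)$. It suffices to find integers $K\ge1$ and $k\ge0$ with
$$K2^k\le T,\qquad K(k+1)\log(2K)\le\tfrac12\log S,\qquad K(k+2)\ge\frac{\log S}{4w}.\tag{11}$$
The instance of Lemma 6, padded with empty slots, then has at most $2\sqrt S\le S$ states and ratio at most $28w/\log S$.

Suppose first that $\log S\le T^{1/8}$. Take
$$K=\left\lceil\frac{\log S}{\log T}\right\rceil,\qquad k+1=\left\lfloor\frac{\log S}{2K\log(2K)}\right\rfloor.$$
For large $T$, we have $K\le T^{1/8}$ and
$$\log(2K)\le\tfrac14\log T\le\frac{\log S}{2K}\le\tfrac12\log T.$$
Hence $1\le k+1\le\frac12\log T$, which gives the first condition in (11). The second is immediate. The third follows from $K(k+2)\ge\log S/(2\log(2K))$ and $\log(2K)\le w+1\le2w$.

Now suppose that $\log S>T^{1/8}$. Take $k=0$ and $K=\lfloor\log S/(2\log\log S)\rfloor$. The first two conditions hold because $2K\le\log S\le T$. Since $\log T<8\log\log S$, we have $w\ge\frac12\log\log S$ for large $T$. Therefore
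$$2K\ge\frac{\log S}{2\log\log S}\ge\frac{\log S}{4w}.\qquad∎$$

### C.9 Proof of Corollary 1

Delete the nodes that lie on no source–sink path. Use the remaining nodes as states, starting at the source. Put $x\succeq y$ if $y$ is reachable from $x$. Resting leaves the state unchanged.

In slot $t$, the task type and its reward are the value of element $t$. A level is an edge labeled $1$ that enters layer $t$. It is admissible if its tail is reachable from the current state, and it moves the state to its head. This machine is monotone.

A set of elements can be accepted exactly when the corresponding edges can be chosen on one source–sink path, that is, when the set is feasible. Apply Theorem 2 with $S\le M$ and $T+1=n+1\le M$. ∎
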